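# The cost of tolerance when you have the source code

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canonne, Kothari and O'Donnell showed that, for $\varepsilon\ge d^{-1/2}$, a quantum algorithm can test a sampler for uniformity on $[d]$ with $O(d^{1/3}/\varepsilon^{4/3})$ uses of its code. We ask how tolerant such a test can be: it must accept within total variation distance $\varepsilon_1$ and reject at distance $\varepsilon_2$. Suppose $\varepsilon_2$ is below a small constant and $0<\varepsilon_1\le\varepsilon_2/2$. We determine the query complexity, up to polylogarithmic factors, whenever $\varepsilon_1\ge\varepsilon_2^2\operatorname{polylog}d$ or $\varepsilon_1\le\varepsilon_2^{2+\gamma}$ for a fixed $\gamma>0$.

Unlike the classical exponent, the quantum exponent is discontinuous. For $\varepsilon_2=d^{-1/5}$, the complexity jumps from $d^{0.6}$ to $d^{0.7}$ as $\log_d\varepsilon_1$ crosses $-0.4$. For larger $\varepsilon_2$, the exponent can pass through infinitely many linear pieces before it jumps.

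## 1 Introduction

A sampler that is meant to be uniform will seldom be exactly uniform. Gates are synthesized approximately, and loops are cut off after finitely many rounds. A useful test should therefore accept every output distribution $p$ with $d_{\rm TV}(p,u_d)\le\varepsilon_1$, where $u_d$ is uniform on $[d]$, and reject when $d_{\rm TV}(p,u_d)\ge\varepsilon_2$.

With samples alone, this problem is understood. Put
$$\rho=\varepsilon_1/\varepsilon_2^2 .$$
Canonne, Jain, Kamath and Li [CJKL22] showed that $\tilde\Theta(\sqrt d/\varepsilon_2^2+d\rho+d\rho^2)$ samples are necessary and sufficient when $\varepsilon_1/\varepsilon_2$ is below a small constant. So the cost rises gradually with the tolerance.

**Tolerance with the source code.** A quantum tester that has the sampler's code can also run it backwards. For $\varepsilon_1=0$, it then needs only $O(\min\{d^{1/3}/\varepsilon_2^{4/3},\sqrt d/\varepsilon_2\})$ runs [CKO24, LWL24]. The main tester of [CKO24] also accepts $p$ when $\chi^2(p\|u_d)$ is small and $\|p\|_\infty=O(1/d)$. A small total variation error guarantees neither condition.

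Let $Q=Q(d,\varepsilon_1,\varepsilon_2)$ be the number of uses of the code needed for the tolerant problem with success probability $.99$. For $j\ge2$, define
$$A=\frac{d^{1/3}}{\varepsilon_2^{4/3}},\qquad B_j=\sqrt d\,\Big(\frac{\rho^j}{\varepsilon_1^{\,1-2^{2-j}}}\Big)^{1/4},\qquad C_j=\Big(\frac{d^{\,2-2^{1-j}}\rho^j}{\varepsilon_1}\Big)^{1/(4-2^{1-j})}.$$

**Theorem 1.** *There are constants $c_0,C_0>0$ such that the following holds for all large $d$, all $\varepsilon_2\le c_0$ and all $0<\varepsilon_1\le\varepsilon_2/2$.*

*(a) If $\varepsilon_1\ge\varepsilon_2^2\log^{C_0}d$, or if $\varepsilon_2\le d^{-1/2}$, then $Q=\tilde\Theta(\sqrt d/\varepsilon_2)$.*

*(b) Fix $\gamma>0$. If $\varepsilon_1\le\varepsilon_2^{2+\gamma}$ and $\varepsilon_2\ge d^{-1/2}$, then $Q=\tilde\Theta(T^*)$, where*
$$T^*=\max\Big\{A,\ \sup_{j\ge2}B_j,\ \sup_{j\ge2}C_j\Big\}.$$

*The hidden factors are polylogarithmic in $d/\varepsilon_2$, and in (b) they depend on $\gamma$. The lower bounds hold even for quantum string oracles.*

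Two consequences show the shape of the answer. The first says how far the rate of [CKO24] extends.

**Corollary 2.** *Let $d^{-1/2}\le\varepsilon_2\le d^{-1/5}$. For each fixed $\gamma>0$, tolerance $\varepsilon_1=\varepsilon_2^{2+\gamma}$ is achievable with $\tilde O(d^{1/3}/\varepsilon_2^{4/3})$ uses. Tolerance $\varepsilon_1=\varepsilon_2^2\log^{C_0}d$ requires $\tilde\Omega(\sqrt d/\varepsilon_2)$ uses.*

**Corollary 3.** *Fix $a>1$ with $a\ne2$, and $0<\beta\le2/(9a)$. Let $\varepsilon_2=d^{-\beta}$ and $\varepsilon_1=\varepsilon_2^a$. Then $Q=\tilde\Theta(\sqrt d\,\varepsilon_2^{g(a)})$, where*
$$g(a)=-1\ \ (a<2),\qquad g(a)=\tfrac14\min_{j\ge2}\{j(a-2)-a+a2^{2-j}\}\ \ (a>2).$$

The function $g$ has corners at $a=4,\frac83,\frac{16}7,\dots$, which accumulate at $2$. There it jumps from $-\frac12$ to $-1$.

**Earlier work.** Table 1 lists the bounds closest to ours. Sample-to-query lifting takes the square root of a sample lower bound (see [CWZ25]). Applied to [CJKL22], it gives the term $B_2=\sqrt{d\rho}$, and it gives the lower bound in (a) when $\varepsilon_1=\Theta(\varepsilon_2)$. At $\rho=\operatorname{polylog}d$ it gives only $\tilde\Omega(\sqrt d+d^{1/4}/\varepsilon_2)$.

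| Reference | Tolerance | Bound |
|---|---|---|
| [CKO24, LWL24] | $\varepsilon_1=0$ | $O(\min\{A,\sqrt d/\varepsilon_2\})$ |
| [BHH11, Mon15] | $\varepsilon_1\le\varepsilon_2/2$ | $\sqrt d\cdot\operatorname{poly}(1/\varepsilon_2)$ |
| [CJKL22] with lifting | general | $\tilde\Omega(d^{1/4}/\varepsilon_2+\sqrt{d\rho}+\sqrt d\,\rho)$ |
| **Theorem 1(a)** | $\varepsilon_1\ge\varepsilon_2^2\log^{C_0}d$ | $\tilde\Theta(\sqrt d/\varepsilon_2)$ |
| **Theorem 1(b)** | $\varepsilon_1\le\varepsilon_2^{2+\gamma}$, $\varepsilon_2\ge d^{-1/2}$ | $\tilde\Theta(T^*)$ |

*Table 1: Uses of the code for tolerant uniformity testing.*

The lower bound $\min\{A,\sqrt d/\varepsilon_2\}$ was conjectured in [CKO24] for exact testing. Our formula needs it, so we include a short proof for $\varepsilon_1>0$, up to logarithms. Our subject is the dependence on $\varepsilon_1$.

**Sources of the methods.** Moment-matched product priors are a standard classical tool [WY16, CJKL22]. Kayal, Magniez, Sen and Szabó [KMSS26] derive quantum lower bounds from moment matching, for instance for testing $k$-distinctness. The square-root recursion behind the exponents $2^{-j}$ is known from multicollision finding [LZ19] and $k$-distinctness [Bel12, Bel26]. Indeed, at $\rho=1$ and $\varepsilon_1=1/d$, the expression $C_j$ equals the complexity of $(j+1)$-distinctness.

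Our lower bounds run an adversary argument [HLŠ07] on a compressed oracle [Zha19]. Our algorithms use the dual adversary bound for unitary oracles [LMRŠS11, Bel15], which Belovs applied to distributions in [Bel19].

**What is not covered.** We do not resolve the narrow window between regimes (a) and (b). Our upper bounds count uses of the code, and we make no claim about running time.

## 2 Technical overview

This section is heuristic, and the proofs do not rely on it. Write $x_i=dp_i$.

A typical far distribution has $x_i=1\pm\Theta(\varepsilon_2)$, so its $\chi^2$-divergence is about $\varepsilon_2^2$. A close distribution can imitate its low moments using a few *outliers*. If $\varepsilon_1\ll\varepsilon_2^2$, these outliers must be heavy, with $x_i$ at least about $M=1/\rho$. If $\varepsilon_1\gg\varepsilon_2^2$, they can all be lighter than average.

This difference causes the jump. A quantum algorithm gains by collecting labels that it has seen several times. Each further sighting makes heavy outliers more common in its collection and makes light outliers rarer.

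### 2.1 Where the exponents come from

Suppose the budget is $T=\tau d$, and let $w_m$ be the fraction of labels that the algorithm can see $m$ times. Hitting one of these labels again costs $w_m^{-1/2}$, so $w_0=1$ and $w_{m+1}=\tau\sqrt{w_m}$.

The outliers seen $j$ times have expected total probability about $\varepsilon_1M^jw_j$. Detecting them should therefore require $T^2\varepsilon_1M^jw_j\ge1$, which is the inequality $T\ge C_j$.

The adversary can also plant *decoys* of weight $x_i=1/\varepsilon_1$, in the close and the far distribution alike. These crowd out ordinary collisions and cap $w_2$ at $\tau^2/\varepsilon_1$. Restarting the recursion from this value gives $B_j$.

The algorithm estimates a statistic that is quadratic up to $M$ and linear afterwards, similar in spirit to that of [CJKL22]. It prepares collections of the sizes above once, and reuses them throughout the estimation.

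## 3 Preliminaries

### 3.1 Access models

As in [CKO24], the code for $p$ is a unitary $U$ with $U|0\rangle=\sum_i\sqrt{p_i}\,|i\rangle|\psi_i\rangle$, where the unit vectors $\psi_i$ are arbitrary. A use is a call to $U$ or $U^\dagger$, possibly controlled. A string oracle gives quantum query access to a string in $[d]^N$. One query implements a code for the string's empirical distribution.

We write $\operatorname{avg}$ for the average over $i\in[d]$, and $\hat f=f/\|f\|$. Logarithms are binary unless written $\ln$.

### 3.2 The formula as a system of inequalities

Put $b=d/T^2$. Rearranging the definitions shows that $T\ge T^*$ if and only if $T\ge A$ and
$$b^2\le\varepsilon_1\rho^{-j}Z^{2^{2-j}}\quad\text{for all }j\ge2,\qquad Z=\min\{1/\varepsilon_1,(bd)^{1/4}\}.\tag{1}$$
In regime (b) we have $\rho\le\varepsilon_1^{\gamma/(2+\gamma)}$. Hence inequality $j$ implies inequality $j+1$ once $2^{1-j}\le\gamma/(2+\gamma)$. Only $j=O_\gamma(1)$ matter.

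For Corollary 2, take $T=A$. Then $b^2=d^{2/3}\varepsilon_2^{16/3}\le\varepsilon_2^2$ and $Z\ge1$, so (1) holds.

For Corollary 3 with $a>2$, take $T=\max_jB_j\le\sqrt d\,\varepsilon_1^{-1/4}$. Since $\varepsilon_1\ge d^{-2/9}$, we get $Z=1/\varepsilon_1$, so (1) holds. Also $B_2/A\ge d^{1/6}\varepsilon_1^{2/3}\ge1$. Thus $T^*=\max_jB_j$.

## 4 Lower Bounds

Let $L=\lceil\log\log d\rceil+6$. In this section $\lesssim$ and $\tilde O$ hide factors $2^{O(L)}=\log^{O(1)}d$, uniformly in the index $n$.

### 4.1 Reduction to one label

Let $\mu_0,\mu_1$ be finitely supported probability measures on $(0,\infty)$, each with $\mathbb E|x-1|\le1/200$. In *experiment $\sigma$*, we draw $x_1,\dots,x_d$ independently from $\mu_\sigma$. We then fill a string of length $N$ with independent draws from $p=x/\sum_ix_i$. Below, $\sqrt x$ denotes a multiplication operator.

**Lemma 4.** *Suppose that for each $n\ge0$ we have isometries $J_n^\sigma:\mathbb C^q\to L^2(\mu_\sigma)$, a matrix $\Lambda_n$, and a diagonal matrix $0\preceq\Delta_n\preceq I$. Suppose $J_0^\sigma e_1=1$ and $(\Delta_0)_{11}\le1/(100d)$. Suppose also that, for all $n,\sigma,\xi$,*
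$$\|(\sqrt xJ_n^\sigma-J_{n+1}^\sigma\Lambda_n)\xi\|^2\le b\langle\xi,\Delta_n\xi\rangle,\tag{F1}$$
$$\|(\Delta_{n+1}\Lambda_n-\Lambda_n\Delta_n)\xi\|^2\le b\langle\xi,\Delta_n\xi\rangle,\tag{F2}$$
$$\operatorname{dist}(\sqrt xJ^\sigma_{n+1}\xi,\ \operatorname{range}J_n^\sigma)^2\le b\|\xi\|^2.\tag{F3}$$
*Then, for every $N$, an algorithm that outputs $\sigma$ with probability at least $.95$ in each experiment makes $\Omega(\sqrt{d/b})$ queries.*

*Proof.* Let $\Gamma_n=J_n^1(I-\Delta_n)J_n^{0\dagger}$ and $E_n=\Gamma_{n+1}\sqrt x-\sqrt x\,\Gamma_n$. Let $R^\sigma$ be the operator in (F1). For $f=J_n^0\xi+f^\perp$, with $f^\perp$ orthogonal to the range of $J^0_n$,
$$E_nf=\Gamma_{n+1}R^0\xi-J^1_{n+1}(\Delta_{n+1}\Lambda_n-\Lambda_n\Delta_n)\xi-R^1(I-\Delta_n)\xi+\Gamma_{n+1}\sqrt xf^\perp .$$
Each of the first three terms has squared norm at most $b\langle\xi,\Delta_n\xi\rangle$. By (F3), the last has squared norm at most $b\|f^\perp\|^2$. Hence
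$$E_n^\dagger E_n\preceq10b\,(I-\Gamma_n^\dagger\Gamma_n).\tag{2}$$
By symmetry, the same holds with every $\Gamma_n$ replaced by $\Gamma_n^\dagger$.

Next we purify the experiments. Store $x$ in $L^2(\mu_\sigma)^{\otimes d}$, starting from the constant function. Give each string position a cell with basis $[d]\cup\{\bot\}$, starting from $\bot$. On one cell, define
$$H=\sum_i\sqrt{x_i/d}\,\big(|i\rangle\langle\bot|+|\bot\rangle\langle i|\big).$$
Fix a smooth function $\omega$ of modulus one that equals $-1$ on $[-2,-\frac12]$ and $1$ outside $[-3,-\frac14]$. Put $S=\omega(H)$.

By Markov's inequality, $\operatorname{avg}x_i\in[\frac12,\frac32]$ with probability at least $.99$. For such $x$, the operator $S$ is the reflection that exchanges $|\bot\rangle$ and $\sum_i\sqrt{p_i}|i\rangle$. Implement a query by applying $S$ to the queried cell, adding its content to the answer register (with $\bot$ adding zero), and applying $S^\dagger$. For these $x$, conjugating every cell by $S$ shows that the simulation is exact.

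Let $\mathbf\Gamma$ be diagonal in the cells and act as $\bigotimes_i\Gamma_{n_i}$ when $n_i$ cells contain $i$. It is a contraction. It commutes with the algorithm's own unitaries and with the addition step.

Fix all cells but the queried one, and let $(n_i)$ be their histogram. Then $\mathbf\Gamma H-H\mathbf\Gamma$ sends $|\bot\rangle f$ to
$$d^{-1/2}\sum_i|i\rangle\Big(E_{n_i}\otimes\bigotimes_{k\ne i}\Gamma_{n_k}\Big)f.$$
The operators $P_i=\Gamma_{n_i}^\dagger\Gamma_{n_i}$ act on different factors and lie between $0$ and $I$. Therefore $\sum_i(I-P_i)\prod_{k\ne i}P_k\preceq I$. By (2), this block has norm at most $\sqrt{10b/d}$. The only other block, from $[d]$ to $\bot$, is bounded in the same way by taking adjoints.

Now $\|\mathbf\Gamma e^{itH}-e^{itH}\mathbf\Gamma\|\le|t|\,\|\mathbf\Gamma H-H\mathbf\Gamma\|$. Fourier inversion of $\omega-1$ gives $\|\mathbf\Gamma S-S\mathbf\Gamma\|=O(\sqrt{b/d})$, and likewise for $S^\dagger$.

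Let $\Psi^\sigma$ be the joint state in experiment $\sigma$. Each query changes $\langle\Psi^1,\mathbf\Gamma\Psi^0\rangle$ by $O(\sqrt{b/d})$. This quantity starts at $(1-(\Delta_0)_{11})^d\ge.99$. It ends at most $2\sqrt{.06}<\frac12$ in modulus, because $\mathbf\Gamma$ commutes with the output measurement. ∎

We will build $\Delta_n$ from the sequences
$$\delta_n(\beta,r)=\min\{\tfrac12,\ (n+1)^2\beta r^{2^{-n}}\},\qquad d^{-O(1)}\le r\le1 .$$
Since $1-r^{2^{-n-1}}\le2^{-n-1}\ln(1/r)$, the increment at $n$ is $\lesssim(n+1)\beta r^{2^{-n-1}}$. It is zero once the cap is reached. Thus
$$(\delta_{n+1}-\delta_n)^2\lesssim\beta\delta_n.\tag{3}$$
We write $\delta_n(\beta)$ for the choice $r=\min\{1,1/(100\beta d)\}$, where $\beta\le d$. Then $\delta_0(\beta)\le1/(100d)$, and $\delta_n(\beta)\gtrsim\min\{1,n^2\beta\}$ for $n\ge L$.

We also use an elementary identity. Let $f_n$ be the restriction of $x^{n/2}$ to a fixed set. Let $m$ and $s^2$ be the mean and variance of $x$ under the *tilted law* $\hat f_n^2\,d\mu$. Then
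$$\sqrt x\hat f_n=\sqrt m\,\hat f_{n+1},\qquad\operatorname{dist}(\sqrt x\hat f_{n+1},\operatorname{span}f_n)^2=s^2/m.\tag{4}$$

### 4.2 The hard distributions

Let $\alpha=9\varepsilon_2$ and $\theta=\alpha^2$. Call $1-\alpha,1,1+\alpha$ the *bulk* nodes. Call $o_k=M(1+k/L)$, for $1\le k<L$, the *outlier* nodes. We will have either $M\ge\log d$, or else $M=\frac14$ and $\alpha\le1/\log d$.

With $R(t)=\prod_k(t-o_k)$, give each of these $L+2$ nodes the weight
$$\nu(t)=\theta R(1)\Big/\prod_{t'\ne t}(t-t').$$
This is a multiple of a divided difference, so it annihilates polynomials of degree at most $L$. Its negative part $\nu_0$ and positive part $\nu_1$ therefore have equal moments of orders $0,\dots,L$. Using $|R'(o_k)|=(M/L)^{L-2}(k-1)!\,(L-1-k)!$, we find
$$\nu(1)=-1,\qquad\nu(1\pm\alpha)=\frac{R(1)}{2R(1\pm\alpha)}=\frac12+O(L\alpha/M),\qquad|\nu(o_k)|\lesssim\frac{\theta}{M^2}.$$

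For both measures and every $n$, the following facts follow.

- The $n$th bulk moment is at least $\frac13$. It equals $1+\tilde O(2^n\theta)$, since the terms linear in $\alpha$ cancel.
- The tilted law on the bulk has variance at most $\theta$. Its mean is $1+\tilde O(\zeta_n)$, where $\zeta_n=\min\{(n+1)\theta,\sqrt\theta\}$. For $\nu_1$, this is because the two tilted weights have log-ratio $O((n+L)\alpha)$.
- The $n$th outlier moment satisfies $s_n\lesssim\theta(2M)^{n-2}$.

In the last case below we add to both measures a *decoy* node at $X=M/\theta$, of weight $X^{-2}$. Let $\mu_\sigma$ be the normalization of $\nu_\sigma$. The two normalizing constants are equal, so we may compute norms in $L^2(\nu_\sigma)$.

In experiment 0 we have $d_{\rm TV}(p,u_d)\le\operatorname{avg}|x_i-1|$, which is $\tilde O(\theta/M)$ with probability $.99$. Our choices of $M$ make this at most $\varepsilon_1/2$.

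In experiment 1, with probability $.98$, each value $1\pm\alpha$ occurs at least $d/3$ times and $\operatorname{avg}x_i\le\frac32$. Then $d_{\rm TV}(p,u_d)\ge2\alpha/9=2\varepsilon_2$.

For small $c_0$, both measures have $\mathbb E|x-1|\le1/200$. For large $N$, the empirical distribution is within $\varepsilon_1/2$ of $p$ with probability $.99$. So a tolerant tester succeeds in the sense of Lemma 4. It remains to verify (F1)–(F3) up to $\lesssim$.

### 4.3 No outliers, or light outliers

First omit the outliers: let $\mu_0$ be the point mass at $1$, and let $\mu_1$ be uniform on $\{1\pm\alpha\}$. Take $q=1$, let $J_n^\sigma$ be the normalization of $x^{n/2}$, and set
$$b=\max\{\theta,d^{1/3}\theta^{4/3}\},\qquad\Lambda_n=1,\qquad\Delta_n=\delta_n(b).$$
Conditions (F2) and (F3) follow from (3) and (4). The error in (F1) vanishes at $n=0$. For $n\ge1$ its square is $\lesssim\zeta_n^2\lesssim b\,\delta_n(b)$, because $\theta\le b$ and $\theta^2\le b^{3/2}d^{-1/2}$. Hence, for every $\varepsilon_1>0$,
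$$Q\gtrsim\min\{A,\sqrt d/\varepsilon_2\}.\tag{5}$$

Now suppose $\varepsilon_1\ge\varepsilon_2^2\log^{C_0}d$, which forces $\varepsilon_2\le\log^{-C_0}d$. Take $M=\frac14$, $b=\theta$ and $\Delta_n=\delta_n(b)$. Again let $J_n^\sigma$ be the normalization of $x^{n/2}$.

All outliers lie below the bulk, so their tilted probability is $\lesssim\theta$ for *every* $n$. The tilted variance is therefore $\lesssim\theta$. The tilted mean $m_n^\sigma$ lies in $[\frac14,2]$ and equals $1+\tilde O(\zeta_n)$.

Set $\Lambda_n=(m_n^0)^{1/2}$. Then (3) and (4) give (F2) and (F3). The error in (F1) vanishes for $n<L$, by moment matching. For $n\ge L$ its square is $\lesssim\zeta_n^2\lesssim\theta\,\delta_n(\theta)$. Together with (5), this proves the lower bound in Theorem 1(a).

### 4.4 Heavy outliers

Assume the hypotheses of (b). Let $M=\rho^{-1}\log^{C_0}d$ and $X=M/\theta$. By continuity, there is a $b\ge1/d$ with
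$$b^2=\min_{j\ge2}\ \theta M^{j-1}Z^{2^{2-j}},\qquad Z=\min\{X,(bd)^{1/4}\}.$$
For each $j$ this gives $\sqrt{d/b}\ge\max\{B_j,C_j\}/\log^{O(j)}d$. By Section 3.2 and (5), it suffices to prove $Q\gtrsim\sqrt{d/b}$. By (5) we may also assume $b\le d^{1/3}$.

Fix a minimizing $j$, and let $\kappa=\theta M^{j-1}$. We claim that
$$\kappa\le b\le M\qquad\text{and}\qquad j<L.\tag{6}$$
The term $j=2$ of the minimum gives $b^2\le\theta MX=M^2$. If the minimizer is $j=2$, then $b\le Z$, so $\kappa=b^2/Z\le b$. If $j\ge3$, comparison with $j-1$ gives $M\le Z^{2^{2-j}}$. This yields both $\kappa\le b$ and $j<L$.

Let $\ell_n$ be $x^{n/2}$ restricted to the bulk and the outliers when $n\le j$, and to the bulk alone when $n>j$. By (6), $s_{j+1}\lesssim\kappa$, and $s_n\lesssim\kappa/M\le1$ for $n\le j$. We obtain three facts.

1. For $n<j$, we have $\sqrt x\hat\ell_n=\lambda_n\hat\ell_{n+1}$ with $\lambda_n\lesssim1$. By moment matching, $\lambda_n$ does not depend on $\sigma$.
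2. For $n\ge j$, we have $\|\sqrt x\hat\ell_n-\hat\ell_{n+1}\|^2\lesssim\kappa$. For $n>j$ this follows from (4) and $\theta\le\kappa$. For $n=j$, use $\|\sqrt x\ell_j-\ell_{j+1}\|^2=s_{j+1}$ and $\|\ell_j\|,\|\ell_{j+1}\|=1+\tilde O(\kappa/M)$.
3. For all $n$, we have $\operatorname{dist}(\sqrt x\hat\ell_{n+1},\operatorname{span}\ell_n)^2\lesssim\kappa$. For $n>j$ use (4). For $n\le j$ use $\|\sqrt x\ell_{n+1}-\ell_n\|^2\lesssim\theta+s_{j+1}$.

Put $\lambda_n=1$ for $n\ge j$.

**Case 1: $Z=(bd)^{1/4}$.** Use no decoy. Take $q=1$, $J_n=\hat\ell_n$, $\Lambda_n=\lambda_n$ and $\Delta_n=\delta_n(b)$. For $n\ge j$,
$$b\,\delta_n(b)\gtrsim\min\{b,\ b^2(bd)^{-2^{-j}}\}=\kappa .$$
So Facts 1–3 and (3) give (F1)–(F3).

**Case 2: $Z=X$.** Here $X\le d$. Add the decoy, and let $h_n=x^{n/2}-\ell_n$ and $\tan\vartheta_n=\|\ell_n\|/\|h_n\|$. Take $q=2$ and
$$J_n=(\hat\ell_n\ \ \hat h_n)\,\mathsf R(\vartheta_n),\qquad\mathsf R(\vartheta)=\begin{pmatrix}\sin\vartheta&\cos\vartheta\\\cos\vartheta&-\sin\vartheta\end{pmatrix}.$$
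Thus $J_ne_1$ is the normalization of $x^{n/2}$. Set
$$\Delta_n=\delta_n'I+\delta''_ne_2e_2^{\mathsf T},\qquad\delta'_n=\delta_n(b/X),\qquad\delta''_n=\delta_{\max\{n-2,0\}}(b,1/X).$$
As before, $b\delta_n''\gtrsim\kappa$ for $n\ge j$.

*Condition (F3).* Let $D$ be the positive unit vector supported on the decoy. For $n\le j$ we have $\hat h_n=D$. For $n>j$,
$$X\|\hat h_n-D\|^2\lesssim s_nX^{3-n}\lesssim X\theta(2\theta)^{n-2}\lesssim\theta M\le\kappa .$$
Since $x\le X$, it follows that for all $n$,
$$\|\sqrt x\hat h_n-\sqrt X\hat h_{n+1}\|^2+\|\sqrt x\hat h_{n+1}-\sqrt X\hat h_n\|^2\lesssim\kappa.\tag{7}$$
Together with Fact 3 and $\kappa\le b$, this gives (F3).

*Condition (F1).* For $n<j$, let
$$\Lambda_n=\mathsf R(\vartheta_{n+1})\operatorname{diag}(\lambda_n,\sqrt X)\,\mathsf R(\vartheta_n).\tag{8}$$
This matrix does not depend on $\sigma$, and the error in (F1) is zero.

For $n\ge j$, define $\Lambda_n^*$ by (8) with the angles $\vartheta^*_n=\arctan X^{1-n/2}$ in place of $\vartheta_n$. Comparing tangents gives
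$$|\vartheta_j-\vartheta_j^*|\lesssim X^{1-j/2}\kappa/M,\qquad|\vartheta_n-\vartheta_n^*|\lesssim X^{1-n/2}2^n\theta\quad(n>j).$$
In both cases $X|\vartheta_n-\vartheta_n^*|^2\lesssim\kappa$; for $n=j=2$, use $X\kappa=M^2$. With Fact 2 and (7), we get
$$\|\sqrt xJ_n^\sigma-J^\sigma_{n+1}\Lambda_n^*\|^2\lesssim\kappa\lesssim b\delta_n''.$$
Let $\Lambda_n$ have the second column of $\Lambda_n^*$. This handles the $e_2$ component of (F1).

Let its first column be $(m_n^0)^{1/2}e_1$, where $m_n^\sigma$ is the tilted mean on the whole support. The $e_1$ error vanishes for $n<L$. For $n\ge L$, the tilted probability outside the decoy is $\lesssim X^{-4}+\theta^5\lesssim b/X$. So $|(m_n^\sigma)^{1/2}-\sqrt X|^2\lesssim b^2/X\lesssim b\delta_n'$, as required.

*Condition (F2).* Since $\|\Lambda_n\|^2\lesssim X$, inequality (3) handles the part $\delta'_nI$. Each $\Lambda_n$ is upper triangular, so the other part sends $\xi$ to
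$$\xi_2\big[(\delta''_{n+1}-\delta''_n)(\Lambda_n)_{22}\,e_2-\delta_n''(\Lambda_n)_{12}\,e_1\big].$$
The $n$th angle used in (8), starred or not, has sine $\lesssim X^{1-n/2}$.

The first term vanishes for $n\le1$. For $n\ge2$ we have $|(\Lambda_n)_{22}|\lesssim1$, so (3) applies.

For the second term we need $\delta_n''|(\Lambda_n)_{12}|^2\lesssim b$. For $n\le2$ this follows from $\delta''_n\le b/X$. For $n\ge3$ it follows from $\delta_n''\le n^2b$ and $|(\Lambda_n)_{12}|^2\lesssim X^{3-n}$.

This proves the lower bound in Theorem 1(b). ∎

## 5 Algorithm in the Large Tolerance Regime

We first develop the tools for both algorithms.

### 5.1 From identities to algorithms

Let $\mathcal U$ and $\mathcal V$ be sets of codes to be accepted and rejected. We may take them to be finite. Our bounds do not depend on their size, and the acceptance probability of a $T$-query algorithm is $O(T)$-Lipschitz in the code, so sufficiently fine nets are enough.

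Put $O_U=(U\oplus U^\dagger)\otimes I$. For $\mathcal M:\mathcal U\times\mathcal V\to\mathbb C$, let $\|\mathcal M\|_*$ be the infimum of $\max_U\|\alpha_U\|\cdot\max_V\|\beta_V\|$ over all representations
$$\mathcal M(U,V)=\langle\alpha_U,(O_U-O_V)\beta_V\rangle .$$
This is the relative $\gamma_2$ norm of [Bel15]. Direct sums give the triangle inequality. Tensor products show that multiplying $\mathcal M$ pointwise by $\langle f_U,g_V\rangle$ increases the norm by a factor of at most $\max\|f_U\|\max\|g_V\|$.

**Lemma 5.** *Suppose $F\le F_0$ on $\mathcal U$ and $F\ge F_0+g$ on $\mathcal V$, where $g>0$. For any function $G(U,V)$, the two sets can be distinguished with bounded error using the code*
$$O\big(1+\|1-G\|_*+\|G\cdot(F(V)-F(U))\|_*/g\big)$$
*times.*

*Proof.* We have
$$\frac1{F(V)-F(U)}=\int_0^\infty e^{-sg}\,e^{-s(F_0-F(U))}\,e^{-s(F(V)-F_0-g)}\,ds .$$
So $\|G\|_*\le\|G\cdot(F(V)-F(U))\|_*/g$. It remains to recall why $O(1+\|1\|_*)$ uses suffice.

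Represent the constant $1$ with $\|\alpha_U\|\le\frac1{10}$ and $\|\beta_V\|=O(\|1\|_*)$. The vectors $t_U=(1,-O_U^\dagger\alpha_U,\alpha_U)$ and $s_V=(1,\beta_V,O_V\beta_V)$ are orthogonal. Let $\Pi'$ project onto the orthogonal complement of all the $s_V$. On input $W$, let $\Pi$ project onto the orthogonal complement of $\{(0,\xi,O_W\xi)\}$. The reflection $2\Pi-I$ costs $O(1)$ uses.

Run phase estimation for $(2\Pi-I)(2\Pi'-I)$ on $e=(1,0,0)$. On input $U$, the vector $t_U$ is fixed, and its normalization has squared overlap at least $.98$ with $e$. On input $V$, we have $\Pi's_V=0$ and $\Pi s_V=e$. Under these two conditions, the effective spectral gap lemma [LMRŠS11] says that the component of $e$ with phases in $[-\Theta,\Theta]$ has norm at most $\Theta\|s_V\|/2$. So precision of order $1/(1+\|1\|_*)$ suffices. ∎

Write $U|0\rangle=d^{-1/2}\sum_i|i\rangle a_i$ and $V|0\rangle=d^{-1/2}\sum_i|i\rangle a_i'$. Put
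$$x_i=\|a_i\|^2,\qquad y_i=\|a_i'\|^2,\qquad z_i=\langle a_i,a_i'\rangle .$$

**Lemma 6.** *(i) If $E(x,y)=\langle e(x),e'(y)\rangle$, then*
$$\Big\|\sum_i(z_i-x_i)z_i^mE(x_i,y_i)\Big\|_*^2\le d\cdot\max_U\sum_ix_i^{m+1}\|e(x_i)\|^2\cdot\max_V\sum_iy_i^m\|e'(y_i)\|^2 .$$

*(ii) Let $u,v$ map vectors $a$ into a Hilbert space, and let*
$$\mathcal D=\sum_i\big[\tfrac12\|v(a_i)\|^2+\tfrac12\|v(a'_i)\|^2-\langle v(a_i),v(a'_i)\rangle\big].$$
*Then*
$$\Big\|e^{-\mathcal D}\sum_i(z_i-x_i)\langle u(a_i),v(a_i')\rangle\Big\|_*^2\le d^2\max_U\operatorname{avg}\,x_i\big(\|u(a_i)\|^2+|\langle u(a_i),v(a_i)\rangle|^2\big).$$

*Both bounds have mirror images, with $z_i-y_i$ in place of $z_i-x_i$ and the roles of $U$ and $V$ exchanged.*

*Proof.* For any vectors $f_i=f_i(U)$ and $g=g(V)$,
$$\sum_i(z_i-x_i)\langle f_i,g\rangle=\Big\langle\sqrt d\sum_i|i\rangle a_i\otimes f_i,\ (V-U)|0\rangle\otimes g\Big\rangle .$$
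So this function has squared norm at most $d\max_U\sum_ix_i\|f_i\|^2\cdot\max_V\|g\|^2$.

For (i), take $f_i=|i\rangle a_i^{\otimes m}\otimes e(x_i)$ and $g=\sum_i|i\rangle a_i'^{\otimes m}\otimes e'(y_i)$.

For (ii), let $\operatorname{Exp}(v)=\bigoplus_nv^{\otimes n}/\sqrt{n!}$, so that $\langle\operatorname{Exp}v,\operatorname{Exp}v'\rangle=e^{\langle v,v'\rangle}$. Define
$$\Xi(v)=e^{-\|v\|^2/2}\operatorname{Exp}(v),\qquad\Xi(v;u)=e^{-\|v\|^2/2}\,\partial_r\operatorname{Exp}(v+ru)\big|_{r=0}.$$
The coherent state $\Xi(v)$ is a unit vector. Differentiation gives
$$\langle\Xi(v;u),\Xi(v')\rangle=\langle u,v'\rangle\langle\Xi(v),\Xi(v')\rangle,\qquad\|\Xi(v;u)\|^2=\|u\|^2+|\langle u,v\rangle|^2.$$
Take $g=\bigotimes_k\Xi(v(a'_k))$. Let $f_i$ be $\bigotimes_k\Xi(v(a_k))$ with its $i$th factor replaced by $\Xi(v(a_i);u(a_i))$.

The mirror images follow by conjugation, using the block $U^\dagger$ of $O_U$. ∎

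The proof also shows that $e^{-\mathcal D}$ is an inner product of unit vectors. Multiplying by it therefore does not increase $\|\cdot\|_*$.

### 5.2 The upper bound in Theorem 1(a)

We have $d_{\rm TV}(p,u_d)=\operatorname{avg}(1-|x_i|)_+$. The function $(1-|x|)_+$ has Fourier transform $O(\min\{1,t^{-2}\})$. Truncating it at $|t|=O(1/\varepsilon_2)$ gives a real function $\phi(x)=\int c(t)e^{itx}dt$ with uniform error at most $\varepsilon_2/8$ and $\int|t\,c(t)|\,dt=O(\log(1/\varepsilon_2))$. Then
$$\phi(x)-\phi(y)=\big[(z-y)-(z-x)\big]\int it\,c(t)\int_0^1e^{itrx}e^{it(1-r)y}\,dr\,dt .$$
Let $F=\operatorname{avg}\phi(x_i)$. Lemma 6(i) with $m=0$ gives $\|F(V)-F(U)\|_*=O(\sqrt d\log(1/\varepsilon_2))$. Lemma 5, with $G=1$ and $g=\varepsilon_2/4$, now yields
$$Q=O\big(\sqrt d\log(1/\varepsilon_2)/\varepsilon_2\big)\qquad\text{whenever }\varepsilon_1\le\varepsilon_2/2.\tag{9}$$

## 6 Algorithm in the Small Tolerance Regime

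Assume the hypotheses of Theorem 1(b). Now $\lesssim$ hides powers of $\log d$ and constants depending on $\gamma$.

### 6.1 The statistic

Let $M=1/(8\rho)$. If $M<2$, then $\varepsilon_2=\Omega_\gamma(1)$ and $B_2=\Omega(\sqrt d)$, so (9) suffices. If $M>d^{2/3}$, raise $\varepsilon_1$ until $M=d^{2/3}$. This costs nothing, since $T=A$ satisfies (1) at the new value.

So assume $2\le M\le d^{2/3}$. There is an integer $k=k(\gamma)\ge6$ with $M^{-k}\le\varepsilon_1$. If $\varepsilon_1$ was raised, this follows from $\varepsilon_1\ge1/(8dM)$. Otherwise it follows from $\rho\le\varepsilon_1^{\gamma/(2+\gamma)}$. Put $K=k+2$.

Let $T$ be a large constant multiple of $T^*$, so that (1) holds for $j\le K$ with $M$ in place of $\rho^{-1}$. Put $\tau=T/d$ and $b=d/T^2$. We may assume $\tau\le1$, since otherwise (9) suffices.

Our statistic is $F=\operatorname{avg}\phi(x_i)$, where
$$\phi(x)=(x-1)^2-(x-M)_+^2 .$$
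Since $\phi(x)\le2M|x-1|$, close inputs have $F\le4M\varepsilon_1$, and all inputs have $F\le4M$. Far inputs have $F\ge\operatorname{avg}(1-x_i)_+^2\ge\varepsilon_2^2=8M\varepsilon_1$.

Split the far inputs into $O(\log d)$ classes of the form $8M\eta\le F\le16M\eta$, with $\varepsilon_1\le\eta\le\frac12$. It suffices to distinguish each class from the close inputs: we amplify these tests and accept if all of them accept. Fix a class. Every input now under consideration satisfies
$$\operatorname{avg}\ \mathbf 1[x_i\ge2]\min\{x_i^2/M,\ x_i\}\lesssim\eta.\tag{10}$$
By Lemma 5, it is enough to find a $G$ with
$$\|1-G\|_*\lesssim T,\qquad\Big\|G\sum_i(\phi(x_i)-\phi(y_i))\Big\|_*\lesssim TdM\eta.\tag{11}$$

Redefine $Z=\min\{1/\eta,\tau^{-1/2}\}$, and let $W_m=Z^{2^{2-m}}$. For $m\ge2$, the product $\eta W_m$ is nondecreasing in $\eta$. Hence
$$b^2\le\eta M^mW_m\qquad(2\le m\le K).\tag{12}$$
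From $T\ge A$, $M\le d^{2/3}$ and $M\eta\ge\varepsilon_2^2/8$, we also get
$$1/\tau\lesssim(TM\eta)^2,\qquad M+1/\tau\lesssim T^2M\eta.\tag{13}$$

### 6.2 Preparing the collections

Let $w_0=1$, $w_1=\tau$, and $w_m=\tau^2W_m$ for $2\le m\le K$. The ratios $X_m=w_m/w_{m+1}$ are $1/\tau$, then $1/(\tau Z)$, and then $\sqrt{W_m}$ for $m\ge2$. They are nonincreasing, and $w_m\le\tau^2X_m^2$. Define
$$S_m(t)=\frac1{m!}\min\Big\{\frac{\tau^2}{t^2},\ \min_{0\le n\le K}w_nt^{m-n}\Big\}\quad(0\le m<K),\qquad S_{-1}=S_K=0 .$$
By continuity, $S_0(0)=1$ and $S_m(0)=0$ for $m\ge1$.

We claim that $S_m'\le S_{m-1}$ almost everywhere. Where $S_m$ increases, its minimum is attained at some $n<m$. Comparing with the term $n=m$ gives $t\le1/X_{m-1}$. Then $w_{m-1}\le\tau^2/t^2$, so $S_{m-1}=mS_m/t\ge S_m'$.

On $[0,4/M]$, put
$$\bar t=t+\frac1d,\qquad\lambda(t)=1-\frac{\ln(1+dt)}{\ln(1+4d/M)},\qquad\omega_m=\lambda S_{m-1}-(\lambda S_m)' .$$
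By the claim, $\omega_m\ge-\lambda'S_m\gtrsim S_m/\bar t$. Define
$$v(a)=1\oplus\sqrt\tau\,a\oplus\tilde v(a),\qquad\tilde v(a)=\bigoplus_{m=0}^K\Big(t\mapsto\sqrt{\omega_m(t)}\,e^{-t\|a\|^2/2}a^{\otimes m}\Big),$$
with the $L^2[0,4/M]$ norm in $t$. Let $G=e^{-\mathcal D}$ as in Lemma 6(ii).

Integration by parts gives
$$\langle\tilde v(a),\tilde v(a')\rangle=1-\Big(\frac{x+y}2-z\Big)I,\qquad I=\sum_{m<K}\int_0^{4/M}\lambda S_m\,e^{-t(x+y)/2}z^m\,dt .$$
In particular $\|\tilde v(a)\|=1$, and $\mathcal D=\frac12\sum_i[(x_i-z_i)+(y_i-z_i)](\tau+I_i)$.

We have $\tau+I=\langle u(a),v(a')\rangle$ for
$$u(a)=\tau\oplus0\oplus\big(\lambda S_m\omega_m^{-1/2}e^{-tx/2}a^{\otimes m}\big)_{m<K},$$
and $|\langle u(a),v(a)\rangle|^2\le2\|u(a)\|^2$. Now write $1-G=\int_0^1\mathcal De^{-s\mathcal D}ds$. Apply Lemma 6(ii) and its mirror image to $u/\sqrt s$ and $\sqrt s\,v$. Since $s^{-1/2}$ is integrable,
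$$\|1-G\|_*^2\lesssim d^2\Big(\tau^2+\max\sum_{m<K}\int_0^{4/M}\bar t\,S_m(t)\operatorname{avg}\big[x_i^{m+1}e^{-tx_i}\big]dt\Big),$$
where the maximum is over all inputs.

By (10), $x_i\le d$ and $M\lesssim1/\bar t$, the average is $\lesssim1+\eta\bar t^{-m}$. For $t\ge1/d$, use $t^2S_m\le\tau^2$ and $\eta t^{2-m}S_m\le\eta w_2\le\tau^2$. For $t<1/d$, use $S_m\le t^m$. In both cases the integrand is $\lesssim\tau^2/\bar t$. This proves the first half of (11).

### 6.3 Cutoffs

For $2\le m<K$, let $Y_m=\max\{M,\ b/\sqrt{\eta M^m}\}$. This sequence is nonincreasing. By (12), $Y_m\le\max\{M,X_m\}\le d$.

**Lemma 7.** *For $2\le m<K$, we have $S_m(1/Y_m)\gtrsim1/(T^2\eta M^m)$ and $bY_m^{m-1}\le M^m$.*

*Proof.* Note that $\tau b=1/T$. So (12) and (13) give $w_nM^n\gtrsim1/(T^2\eta)$ for all $n\le K$. This bounds the terms $w_nY_m^{n-m}$ of the minimum when $n\ge m$ or $Y_m=M$. If $n<m$ and $Y_m>M$, then $Y_m\le X_m$, so $w_nY_m^{n-m}\ge w_m$. The remaining term satisfies $\tau^2Y_m^2\ge1/(T^2\eta M^m)$.

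For the second claim, (12) at $m=2$ gives $b\le M$, which settles the case $Y_m=M$. Otherwise $b=\sqrt\eta\,M^{m/2}Y_m$, and (12) at $m+1$ gives $Y_m^2\le MW_{m+1}$. Hence
$$bY_m^{m-1}\le\sqrt\eta\,M^mZ^{m2^{-m}}\le M^m\sqrt{\eta Z}\le M^m.\qquad∎$$

Choose a real polynomial $c$ with $\int_1^2c=1$ and $\int_1^2c(r)r^n\,dr=0$ for $1\le n<k$. Let $\chi(s)=\int_1^2c(r)e^{-rs}dr$. Then $\chi-1$ vanishes to order $k$ at zero, and $\chi$ and its derivatives decay exponentially. Set
$$\chi_1=1,\qquad\chi_m(y)=\chi(y/Y_m)\quad(2\le m<K),\qquad\chi_K=0 .$$

For $2\le m<K$, the function $\chi_m(y)$ is an integral of $e^{-ty/2}$ over $t\in[2/Y_m,4/Y_m]$, with density $O(Y_m)$. On that interval $\omega_m\gtrsim Y_mS_m(1/Y_m)$. So Lemma 7 gives a map $u_m$ with
$$\chi_m(y)z^m=\langle u_m(a),\tilde v(a')\rangle,\qquad\|u_m(a)\|^2\lesssim T^2\eta M^mx^m.\tag{14}$$

### 6.4 Estimating the statistic

Let $h(x)=(1-M/x)_+^2$ and $\psi=1-h\le\min\{1,2M/x\}$. Then $\phi(x)=x^2\psi(x)-2x+1$. The affine part cancels in (11), because $\sum x_i=\sum y_i$.

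Put $f_m(x)=h(x)x^{2-m}$ and $g_m=\chi_{m-1}-\chi_m$. Since $(x-z)f_{m+1}(x)z^m=f_m(x)z^m-f_{m+1}(x)z^{m+1}$, summation by parts gives
$$x^2\psi(x)-z^2=(x-z)\psi(x)(x+z)-(x-z)\sum_{m=2}^{K-1}f_{m+1}(x)\chi_m(y)z^m-\sum_{m=2}^Kf_m(x)g_m(y)z^m .$$
Subtract the same identity with $x$ and $y$ exchanged. This splits $x^2\psi(x)-y^2\psi(y)$ into three kinds of terms.

For the first two kinds, and their mirror images, we use Lemma 6(ii). We must show that the average appearing there is $\lesssim(TM\eta)^2$.

**First kind.** Take $u(a)=\psi(x)\,(x\oplus a/\sqrt\tau\oplus0)$. By (10) and (13), the average is
$$\lesssim\operatorname{avg}\psi(x_i)^2(x_i^3+x_i^2/\tau)\lesssim1/\tau+(M+1/\tau)M\eta\lesssim(TM\eta)^2 .$$

**Second kind.** Take $u(a)=0\oplus0\oplus f_{m+1}(x)u_m(a)$. By (14) and (10), the average is
$$\lesssim T^2\eta M^m\operatorname{avg}\mathbf 1[x_i>M]\,x_i^{3-m}\lesssim(TM\eta)^2 .$$

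**Third kind.** These terms have the form $z^m(f(x)g(y)-g(x)f(y))$. Put
$$\bar x=1+x,\qquad H(x)=\bar x\,(1+M/\bar x)^{-k},\qquad P(x)=\sqrt{H(x)/\bar x^m}.$$
By (10) and $M^{-k}\le\eta$, we have $\operatorname{avg}H(x_i)\lesssim\eta$. Write $f=P\tilde f$ and $g=P\sqrt{\bar x}\,\tilde g$. Let $[\tilde f]$ be the sum of the sup norms of $\tilde f$ and its first two derivatives in the variable $s=\ln\bar x\in[0,\ln(1+d)]$. All our functions have Lipschitz first derivatives, and second derivatives are taken almost everywhere.

**Lemma 8.** $\big\|\sum_iz_i^m(f(x_i)g(y_i)-g(x_i)f(y_i))\big\|_*\lesssim d^{3/2}\eta\,[\tilde f][\tilde g]$.

*Proof.* The summand equals $[(z-y)-(z-x)]\,z^mP(x)P(y)E(x,y)$, where $E$ is symmetric. With $s'=\ln\bar y$,
$$\Theta(s,s'):=\sqrt{\bar x}\,E(x,y)=\frac{\tilde f(s)\tilde g(s')e^{(s'-s)/2}-\tilde g(s)\tilde f(s')}{1-e^{s'-s}} .$$
Both $\Theta$ and $\partial_s\Theta$ are $O([\tilde f][\tilde g])$. For $|s-s'|\ge1$ this is immediate. For $|s-s'|<1$ it follows from Taylor's theorem, as the numerator vanishes at $s=s'$.

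The formula
$$\Theta(s,s')=\Theta(0,s')+\int_0^{\ln(1+d)}\mathbf 1[r\le s]\,\partial_r\Theta(r,s')\,dr$$
expresses $\Theta$ as the inner product of a vector of norm $\lesssim1$ depending on $x$ and a vector of norm $\lesssim[\tilde f][\tilde g]$ depending on $y$. Multiply these vectors by $P(x)/\sqrt{\bar x}$ and $P(y)$, respectively. Lemma 6(i) then bounds the $z-x$ part, because $x^{m+1}P(x)^2/\bar x\le H(x)$ and $y^mP(y)^2\le H(y)$. The $z-y$ part is its mirror image. ∎

For $m\ge3$, the function $f_m$ is supported on $x\ge M$, so $[\tilde f]\lesssim M^{(3-m)/2}$. Also
$$\tilde g=g_m(x)\,\bar x^{(m-2)/2}(1+M/\bar x)^{k/2}.$$
If $m<K$, then on $x\le M$ the function $g_m$ and its two derivatives in $s$ are $O((\bar x/M)^k)$, which absorbs the last factor. If $m=K$, then $\tilde g=\chi_{K-1}(x)(\bar x+M)^{k/2}$. In both cases $g_m$ decays exponentially beyond $Y_{m-1}$, so $[\tilde g]\lesssim Y_{m-1}^{(m-2)/2}$.

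For $m=2$, replace $f_2$ by $f_2-g_2=\chi_2-\psi$, which leaves the summand unchanged. The same estimates, with $\psi=2M/x-M^2/x^2$ on $x\ge M$, give $[\tilde f]\lesssim\sqrt{Y_2}$ and $[\tilde g]\lesssim1$.

In every case Lemma 7 gives $[\tilde f][\tilde g]\lesssim M/\sqrt b$. By Lemma 8, the terms of the third kind contribute
$$\lesssim d^{3/2}\eta M/\sqrt b=TdM\eta,$$
and multiplying by $G$ does not increase this. This proves the second half of (11) and completes the proof of Theorem 1. ∎
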